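\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{cite,amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\C{\mathbb{C}}
\def\Id{\mathbb{I}}
\def\Tr{\mathrm{Tr}}
\def\Hyp{\mathrm{Hyp}}
\def\F{\mathcal{F}}
\def\K{\mathcal{K}}
\def\Learner{\mathcal{L}}
\def\ment{m_{\mathrm{ent}}}

\begin{document}

\title{A Universal Lower Bound on the Advantage of Entangled Learning Rules in Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantum measurement class learning, a learner measures labeled quantum states and selects a classifier from a given class. Das and Magner constructed a scenario in which rules that measure samples jointly need fewer samples than single-copy rules. We show that such an advantage is forced in every sufficiently hard scenario. In Hilbert space dimension $d$, any rule that measures $n$ samples by local operations and classical communication can be replaced by an entangled rule on $m$ samples whose expected risk is larger by at most $3\sqrt{nd}/m$, for every distribution. Consequently, at fixed confidence, if entangled rules need $M$ samples for accuracy $5\epsilon$, then single-copy rules need $\Omega(\epsilon^2M^2/d)$ samples for accuracy $\epsilon$. No assumption is made on the hypothesis class or on the admissible distributions. We exhibit classes that attain this bound up to constants, for small $\epsilon$ and small fixed failure probability, as $M$ ranges from $d/\epsilon^2$ to $d^2/\epsilon^2$. For rules that entangle fixed blocks of $k$ samples, the lower bound loses at most a factor $k$. When $M$ is a large enough multiple of $k^{5/2}d$, it loses only $\sqrt k$, which is optimal. The entangled rules are obtained non-constructively.
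\end{abstract}

\section{Introduction}

A learner whose training data are quantum states must decide how to measure them. It may measure the samples separately and combine the outcomes classically, or it may apply an entangled measurement to the whole training set. The second option is much harder to implement, so one would like to know for which hypothesis classes it saves samples.

Das and Magner~\cite{DM} studied this question in the POVM class PAC learning framework. They showed that there is a scenario in dimension $d$ in which, at accuracy of order $1/d$, non-adaptive single-copy rules need $\Omega(d^5)$ samples and entangled rules need $O(d^4)$. Their hypothesis class contains all two-outcome POVMs, and both bounds come from state tomography. They ask for practically useful classes that also show a strict advantage.

We prove that neither tomography nor any special structure of the class is needed. Apart from a constant factor in the accuracy, every learning scenario in dimension $d$ satisfies
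\begin{equation}\label{eq:law}
\text{single-copy sample complexity}\ \gtrsim\ \frac{(\text{entangled sample complexity})^2}{d/\epsilon^2}.
\end{equation}
The denominator has a simple meaning: $O(d/\epsilon^2)$ samples suffice to learn any class of commuting measurements. Thus a class that is $r$ times harder than this classical benchmark, even for entangled rules, is harder by a further factor of order $r$ for single-copy rules. Equivalently, every single-copy rule can be sped up quadratically, when sample sizes are counted in units of $d/\epsilon^2$. We also show that \eqref{eq:law} cannot be improved.

\subsection{Prior work}

\paragraph{Measurement class learning}
The framework is due to Heidari, Padakandla and Szpankowski~\cite{HPS}, and single-copy rules for it are studied in~\cite{MP,HS}. The closest result to ours is Theorem~1 of~\cite{DM}, described above. The second theorem of~\cite{DM} concerns upper bounds on the advantage, which we do not address.

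\paragraph{Separations for particular tasks}
Entangled measurements give exponential savings for some estimation and testing tasks~\cite{CCHL}. State tomography takes $\Theta(d^2/\epsilon^2)$ copies with entangled measurements~\cite{HHJWY,OW} and $\Theta(d^3/\epsilon^2)$ with single-copy measurements, even adaptive ones~\cite{HHJWY,LN,CHLLS}. Measurements on $k\le d^2$ copies at a time give the rate $\Theta(d^3/(\sqrt k\epsilon^2))$~\cite{CLL,PSW,KLMR}, and~\cite{NZ} treats low-rank states. These lower bounds each analyze a particular family of hard states. The rates in our tightness examples parallel the tomography rates. Our contribution is an inequality that holds for all classes, and we know of no earlier bound of this kind.

\paragraph{Sources of the techniques}
Chen, O'Donnell, Pelecanos and Wright~\cite[Appendix~A]{COPW} combine the minimax theorem with the chain rule for conditional mutual information to select the best of $N$ observables from $O(\epsilon^{-2}\log N)$ copies. Jeronimo, Huang and Liu~\cite{JHL} combine recovery measurements with minimax in shadow tomography. Our Proposition~\ref{prop:simulate} and its use follow this line of argument. The new step is Proposition~\ref{prop:information}, which bounds the information in a single-copy transcript conditioned on further, unmeasured samples. It can be viewed as a finite-sample counterpart, for arbitrary priors, of the Gill--Massar bound on Fisher information~\cite{GM}. Its proof uses an operator form of Laplace's rule of succession, whose $k$-copy version resembles Chiribella's formula for the measure-and-prepare channel~\cite{Chiribella}.

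\subsection{Our contributions}

\begin{enumerate}
\item We simulate any single-copy rule in finite dimension, including adaptive rules that revisit samples, by an entangled rule (Theorem~\ref{thm:main}). This gives \eqref{eq:law} and its extension to rules that entangle $k$ samples at a time (Corollary~\ref{cor:law}).
\item For distribution-free learning at fixed accuracy, we obtain a sufficient condition for an advantage that involves only diamond distance covering numbers of the class (Corollary~\ref{cor:entropy}).
\item We give classes for which the single-copy simulation error and lower bound are optimal up to constants (Theorem~\ref{thm:tight}).
\end{enumerate}

The theorems are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. The appendix proves the corollaries and the $k$-copy case of one lemma.

\section{Main results}

\subsection{Preliminaries}

\subsubsection{Notation}
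Throughout, $2\le d<\infty$ and $D:=2d$. We write $\|\cdot\|_p$ for the Schatten norms, and the trace distance is $\frac12\|\cdot\|_1$. Entropies and mutual informations are von Neumann quantities, in nats.

\subsubsection{Learning scenarios and learning rules}
We identify a two-outcome POVM on $\C^d$ with its outcome-$1$ operator $E$, where $0\le E\le\Id$. With the normalization of~\cite{DM}, the diamond distance between two hypotheses is $\|E-E'\|_\infty$.

A distribution with label probabilities $p_0,p_1$ and class-conditional states $\rho,\sigma$ is identified with the state of one labeled sample,
\[
\tau=p_0\,\rho\otimes\ket0\!\bra0+p_1\,\sigma\otimes\ket1\!\bra1\qquad\text{on }\C^D.
\]
Put $L_E:=E\otimes\ket0\!\bra0+(\Id-E)\otimes\ket1\!\bra1$ and $\Delta:=p_1\sigma-p_0\rho$. The risk of $E$ is
\begin{equation}\label{eq:risk}
R_\tau(E)=\Tr(L_E\tau)=p_1-\Tr(E\Delta).
\end{equation}
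A \emph{learning scenario} consists of a hypothesis class $\Hyp$ and a set $\F$ of admissible distributions. The \emph{excess risk} of $E\in\Hyp$ is $R_\tau(E)-\inf_{E'\in\Hyp}R_\tau(E')$.

A \emph{rule on $n$ samples} measures $\tau^{\otimes n}$ with a finite POVM and assigns an element of $\Hyp$ to each outcome. It is \emph{$(\epsilon,\delta)$-PAC} if, for every $\tau\in\F$, its output has excess risk at most $\epsilon$ with probability at least $1-\delta$.

\begin{definition}[$k$-copy rule]
A $k$-copy rule divides its samples in advance into blocks of size at most $k$. In each of finitely many steps it applies a finite-outcome quantum instrument to one block. The block and the instrument may depend on all earlier outcomes, and a block may be revisited any number of times. The sequence of outcomes is the \emph{transcript}. A \emph{single-copy rule} is a $1$-copy rule.
\end{definition}

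Reading a label and tossing a coin are such instruments. The definition therefore covers the single-copy learners of~\cite{DM}, with or without their non-adaptivity assumption. Finiteness is only a convenience. A rule with countably many transcripts that halts almost surely on every input can be truncated with arbitrarily small error, uniformly in $\tau$, and the constants in Theorem~\ref{thm:main} leave room for this.

We write $m_k(\epsilon,\delta)$ for the least $n\ge1$ for which an $(\epsilon,\delta)$-PAC $k$-copy rule on $n$ samples exists. We write $\ment(\epsilon,\delta)$ for the same quantity over all rules. Both are finite, by tomography.

\subsection{Main result: A lower bound on the advantage in every scenario}

\begin{theorem}[Simulation of $k$-copy rules]\label{thm:main}
Let $\Learner$ be a $k$-copy rule on $n$ samples for a learning scenario in dimension $d$. Let $m\ge1$ and
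\[
\eta:=\frac{3\sqrt{knd}}{m}.
\]
\begin{enumerate}
\item[(i)] There is a rule on $m$ samples whose expected risk exceeds that of $\Learner$ by at most $\eta$, for every distribution $\tau$.
\item[(ii)] If $\Learner$ is $(\epsilon,\delta)$-PAC with $\delta<1$, there is a rule on $m$ samples whose expected excess risk, for every $\tau\in\F$, is at most
$\epsilon+(\eta+\sqrt{2/m})/\sqrt{1-\delta}$.
\end{enumerate}
If $m\ge4k^{5/2}d$, both statements also hold with $\eta:=6k^{1/4}\sqrt{nd}/m$.
\end{theorem}

\begin{corollary}[Universal lower bound]\label{cor:law}
For each $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$, such that for every learning scenario in dimension $d$, every $k\ge1$ and every $\epsilon\in(0,1)$,
\[
m_k(\epsilon,\delta)\ \ge\ c\,\frac{\epsilon^2\,\ment(5\epsilon,\delta)^2}{kd}.
\]
If $\ment(5\epsilon,\delta)\ge Ck^{5/2}d$, the denominator can be replaced by $\sqrt k\,d$.
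\end{corollary}

The next corollary can be applied without knowing either sample complexity. Let $K(\alpha)$ be the logarithm of the least size of a subset of $\Hyp$ that approximates every hypothesis to diamond distance $\alpha$.

\begin{corollary}[Covering number criterion]\label{cor:entropy}
Suppose that all distributions are admissible, and fix $\epsilon,\delta\in(0,1)$. With constants depending only on $\epsilon$ and $\delta$,
\[
\ment(\epsilon,\delta)=O\big(1+K(\epsilon/2)\big),\qquad
m_k(\epsilon,\delta)=\Omega\!\left(\frac{K(40\epsilon)^2}{kd\,\ln^4(2d)}\right).
\]
\end{corollary}

For example, whenever $K$ is of order $d^{1+a}$ at these two scales, entangled rules beat single-copy rules by a factor $\Omega(d^a/\ln^4 d)$.

\subsection{Main result: Optimality of the lower bound}

For an integer $1\le r\le d$, let $\Hyp_r:=\{E:0\le E\le\Id,\ \Tr E\le r\}$.

\begin{theorem}[Tightness]\label{thm:tight}
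Let all distributions be admissible. There is an absolute constant $C_0$ such that the following hold.
\begin{enumerate}
\item[(i)] For fixed $\delta\in(0,1/20]$ and all $0<\epsilon<10^{-3}$, the class $\Hyp_r$ has
\[
\ment(\epsilon,\delta)=\Theta(dr/\epsilon^2),\qquad m_1(\epsilon,\delta)=\Theta(dr^2/\epsilon^2).
\]
\item[(ii)] Suppose that $C_0m\le n\le dm$ and $nd\le m^2$. Then for some $r$ there is a non-adaptive single-copy rule $\Learner$ on $n$ samples for $\Hyp_r$ with the following property. Every rule on $m$ samples has, on some distribution, expected risk larger than that of $\Learner$ by $\Omega(\sqrt{nd}/m)$.
\end{enumerate}
\end{theorem}

\emph{Remark:} The case $r=1$ shows that no growing advantage is forced when $\ment$ is of order $d/\epsilon^2$. The class $\Hyp_d$ is the one used in~\cite{DM}, and at $\epsilon=\Theta(1/d)$ the rates in (i) are $d^4$ and $d^5$.

\emph{Remark:} The factor $\sqrt k$ in Corollary~\ref{cor:law} is also optimal. Take $\Hyp_d$ with $k\le d^2$, $\delta$ as in (i), and $\epsilon^2$ at most a small multiple of $\min\{1,d/k^{5/2}\}$. The corollary gives $m_k=\Omega(d^3/(\sqrt k\epsilon^2))$. By~\cite{PSW}, that order of samples suffices to estimate $\tau$ to trace distance $\epsilon/2$ with $k$-copy measurements, and hence to learn.

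\section{Conclusions and discussion}

For single-copy rules, Corollary~\ref{cor:law} and Theorem~\ref{thm:tight} determine the smallest sample complexity compatible with a given dimension and a given entangled sample complexity above $d/\epsilon^2$, up to constants in the sample size and the accuracy. This bears on the question of~\cite{DM} about useful classes. For a class whose entangled sample complexity is well above $d/\epsilon^2$, and changes by a bounded factor between $\epsilon$ and $5\epsilon$, a strict advantage follows without any analysis of single-copy rules.

Three questions remain open. Our entangled rule comes from the minimax theorem, and we do not know when it can be made efficient. We obtain the optimal dependence on $k$ only for $m\ge4k^{5/2}d$. Finally, Proposition~\ref{prop:information} uses the sequential structure of the rule, so it does not cover arbitrary POVMs with separable elements.

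\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

We first fix a prior on distributions. We show that the transcript of $\Learner$ tells little about the distribution to someone who already holds $m/2$ unmeasured samples. It follows that $m$ samples can be measured so as to produce a substitute transcript, which has almost the same joint state with a test sample as the real one. The risk depends only on this joint state. The minimax theorem then removes the prior.

\subsection{Preliminaries}

We use three known facts about finite-dimensional systems.
\begin{itemize}
\item \emph{Klein's inequality.} For $X\ge0$ and $Y>0$, $\Tr X(\ln X-\ln Y)\ge\Tr X-\Tr Y$.
\item \emph{Lieb's theorem}~\cite{Lieb}. For Hermitian $Q$, the function $X\mapsto\Tr\exp(Q+\ln X)$ is concave on positive definite matrices. It is homogeneous of degree one, so it is also superadditive.
\item \emph{The Fawzi--Renner theorem}~\cite{FR}. For every state $\omega_{TBC}$ there is a channel $\mathcal R$ from $C$ to $TC$ such that $\omega':=\mathcal R(\omega_{BC})$ satisfies $\|\sqrt\omega\sqrt{\omega'}\|_1^2\ge e^{-I(T;B|C)}$. By the Fuchs--van de Graaf inequality, $\frac12\|\omega-\omega'\|_1\le\sqrt{I(T;B|C)}$.
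\end{itemize}

Let $\Theta$ be a finite-valued random variable that indexes distributions $\tau_\theta$, and let $T$ be a finite-valued random variable jointly distributed with it. Given $(\Theta,T)$, let the registers $B_1,B_2,\dots$ hold independent copies of $\tau_\Theta$. Write $B^t:=B_1\cdots B_t$ and
\[
u_t(T):=I(T;\Theta\,|\,B^t)=H(T|B^t)-H(T|\Theta)\ \ge0.
\]
When $T$ is a transcript, the registers $B_i$ are separate from the samples that the rule measured.

\begin{lemma}[Operator rule of succession]\label{lem:laplace}
For $k\ge1$ and $t\ge0$ there is a linear map $\Psi$, from operators on $(\C^D)^{\otimes k}$ to operators on $(\C^D)^{\otimes t}$, such that for every nonzero $A\ge0$ and every state $\tau$ we have $\Psi(A)>0$ and
\begin{align}
\Tr\big(\tau^{\otimes t}\ln\Psi(A)\big)&\ge\ln\Tr(\tau^{\otimes k}A),\label{eq:predict}\\
\Tr\big(\tau^{\otimes t}\ln\Psi(\Id)\big)&\le k^2D/(t+1).\label{eq:normalize}
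\end{align}
If $t+1\ge k^{5/2}D$, there is also such a map with $4k^{3/2}D/(t+1)$ on the right of \eqref{eq:normalize}.
\end{lemma}

\begin{proof}[Proof for $k=1$]
For any $k$, Jensen's inequality shows that \eqref{eq:predict} follows from
\begin{equation}\label{eq:inverse}
\Tr(\tau^{\otimes k}A)\cdot\Tr\big(\tau^{\otimes t}\Psi(A)^{-1}\big)\le1.
\end{equation}
For $k=1$, let $\Psi(A):=\frac1{t+1}\big(\Tr(A)\Id+\sum_{i=1}^tA^{(i)}\big)$, where $A^{(i)}$ acts on the $i$th factor. Let $a_1,\dots,a_{t+1}\in[0,\Tr A]$ be independent results of measuring the observable $A$ on $\tau$. With the convention $0/0=0$, the left side of \eqref{eq:inverse} is
\[
\E\,\frac{(t+1)a_{t+1}}{\Tr A+a_1+\dots+a_t}\le\E\,\frac{(t+1)a_{t+1}}{a_1+\dots+a_{t+1}}\le1,
\]
by symmetry. Finally, $\Psi(\Id)=\frac{t+D}{t+1}\Id$, which gives \eqref{eq:normalize}.
\end{proof}

The case $k\ge2$ is proved in the appendix. It is not needed for single-copy rules.

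\subsection{The information in a $k$-copy transcript}

\begin{proposition}[Information bound]\label{prop:information}
Let $T$ be the transcript of a $k$-copy rule applied to $\tau_\Theta^{\otimes n}$. For every $t\ge0$,
\[
u_t(T)\le\frac{W}{t+1},\qquad W:=knD.
\]
If $t+1\ge k^{5/2}D$, this also holds with $W:=4\sqrt k\,nD$.
\end{proposition}

\begin{proof}
By continuity we may assume that every $\tau_\theta$ is invertible. Let block $s$ have size $k_s\le k$, and let $\Psi_s$ be the map of Lemma~\ref{lem:laplace} for $k_s$ and $t$.

The partial transcripts form a finite tree. A node $v$ is reached with probability
\[
P_\theta(v)=\prod_s\Tr(\tau_\theta^{\otimes k_s}A_{v,s}),
\]
where $A_{v,s}\ge0$ is the image of $\Id$ under the adjoint of the composition of the instrument branches applied to block $s$. At the root, every $A_{v,s}$ is $\Id$. If the rule acts on block $s$ at $v$, then the children $w$ of $v$ satisfy
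\begin{equation}\label{eq:tree}
\sum_wA_{w,s}=A_{v,s},\qquad A_{w,s'}=A_{v,s'}\quad(s'\ne s).
\end{equation}
Delete the nodes at which some $A_{v,s}$ is zero. Define
\[
\Omega:=\E\,\tau_\Theta^{\otimes t},\qquad
G_v:=\sum_s\big(\ln\Psi_s(A_{v,s})-\ln\Psi_s(\Id)\big),\qquad
z_v:=\Tr\exp(\ln\Omega+G_v).
\]
At the root, $z_v=1$. In passing from $v$ to a child, only the term $\ln\Psi_s(A_{v,s})$ changes. By \eqref{eq:tree}, the linearity of $\Psi_s$ and Lieb's theorem, $\sum_wz_w\le z_v$. Hence $\sum_yz_y\le1$, where $y$ ranges over the leaves.

Let $\Omega_y:=\E[P_\Theta(y)\tau_\Theta^{\otimes t}]$, so that $H(T|B^t)=-\sum_y\Tr\,\Omega_y(\ln\Omega_y-\ln\Omega)$. Klein's inequality gives
\[
\sum_y\Tr\,\Omega_y(\ln\Omega_y-\ln\Omega-G_y)\ge1-\sum_yz_y\ge0.
\]
Thus $H(T|B^t)\le-\sum_y\Tr(\Omega_yG_y)=-\E\,\Tr(\tau_\Theta^{\otimes t}G_T)$. Since $H(T|\Theta)=-\E\ln P_\Theta(T)$, we obtain
\[
u_t(T)\le\E\sum_s\Big[\ln\Tr(\tau_\Theta^{\otimes k_s}A_{T,s})-\Tr\big(\tau_\Theta^{\otimes t}\ln\Psi_s(A_{T,s})\big)+\Tr\big(\tau_\Theta^{\otimes t}\ln\Psi_s(\Id)\big)\Big].
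\]
By \eqref{eq:predict}, the first two terms in the bracket contribute at most zero. By \eqref{eq:normalize}, the third contributes at most $\sum_sk_s^2D/(t+1)\le knD/(t+1)$. The second claim follows in the same way from $\sum_sk_s^{3/2}\le\sqrt k\,n$.
\end{proof}

\subsection{Producing a substitute transcript}

\begin{proposition}[Simulation under a prior]\label{prop:simulate}
Let $T$ be any finite-valued variable as above, with a hypothesis $E_y$ assigned to each value $y$. For $m\ge1$ and $t=\lfloor m/2\rfloor$, there is a POVM on $B^m$ whose outcome $T'$ satisfies
\[
\E\,R_{\tau_\Theta}(E_{T'})\le\E\,R_{\tau_\Theta}(E_T)+\sqrt{2u_t(T)/m}.
\]
\end{proposition}

\begin{proof}
We have $I(T;B_{j+1}|B^j)=u_j(T)-u_{j+1}(T)$. The sum over $t\le j\le m$ has more than $m/2$ terms and is at most $u_t(T)$. So some $j\le m$ has $I(T;B_{j+1}|B^j)\le2u_t(T)/m$.

Apply the Fawzi--Renner channel to $B^j$, measure its $T$ register in the standard basis to obtain $T'$, and discard the rest of its output. This is a POVM on $B^j$. The last two operations do not increase trace distance, so the states of $TB_{j+1}$ and $T'B_{j+1}$ are within trace distance $\sqrt{2u_t(T)/m}$. By \eqref{eq:risk}, the two expected risks are the expectations in these states of $\sum_y\ket y\!\bra y\otimes L_{E_y}$, an operator between $0$ and $\Id$.
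\end{proof}

\subsection{Putting everything together}

Let $T$ be the transcript of $\Learner$, let $E_y$ be its output on transcript $y$, and let $t=\lfloor m/2\rfloor$. Then $t+1\ge m/2$, so $u_t(T)\le2W/m$. The second value of $W$ is available when $m\ge4k^{5/2}d$. In each case $2\sqrt W/m<\eta$ for the corresponding $\eta$. Proposition~\ref{prop:simulate} now proves (i) on average over the prior.

For (ii), let the prior be supported on $\F$. Under $\tau_\theta$, the hypothesis $E_T$ has excess risk at most $\epsilon$ with some probability $q_\theta\ge1-\delta$. On that event, set a bit $S$ to $1$ with probability $(1-\delta)/q_\theta$, and otherwise set $S=0$. Then $S$ is independent of $\Theta$ and equals $1$ with probability $1-\delta$.

Let $(\Theta,\widetilde T)$ have the law of $(\Theta,T)$ given $S=1$. The prior is unchanged, and $E_{\widetilde T}$ always has excess risk at most $\epsilon$. By the chain rule,
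\[
(1-\delta)\,u_t(\widetilde T)\le I(T;\Theta|B^tS)\le I(TS;\Theta|B^t)\le u_t(T)+\ln2.
\]
Proposition~\ref{prop:simulate}, applied to $\widetilde T$, proves (ii) on average over the prior.

It remains to remove the prior. The POVMs $\mathsf M$ on $m$ samples whose outcomes are transcripts of $\Learner$ form a compact convex set. Let $f(\mathsf M,\tau)$ be the expected risk (in (i)) or expected excess risk (in (ii)) of the resulting rule, minus the claimed bound. This function is affine and continuous in $\mathsf M$. We have shown that $\min_{\mathsf M}\E f(\mathsf M,\tau_\Theta)\le0$ for every finitely supported prior. By the minimax theorem, for each finite set of distributions some $\mathsf M$ has $f(\mathsf M,\tau)\le0$ on that set. The closed sets $\{\mathsf M:f(\mathsf M,\tau)\le0\}$ thus have the finite intersection property, and by compactness they have a common point. This completes the proof.

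\section{Proof of Theorem~\ref{thm:tight}}\label{sec:proof2}

We prove a single-copy upper bound and an entangled lower bound by standard methods. Corollary~\ref{cor:law} supplies the other two bounds.

\subsection{Upper bound for single-copy rules}

\begin{proposition}\label{prop:upper}
For an absolute constant $C_1\ge1$, some non-adaptive single-copy rule on $n$ samples for $\Hyp_r$ has expected excess risk at most $C_1r\sqrt{d/n}$ on every distribution.
\end{proposition}

\begin{proof}
We may assume that $n\ge d$. We use a signed version of the estimator in~\cite{GKKT}. Measure each state with the POVM $d\ket v\!\bra v\,\mathrm dv$, where $\mathrm dv$ is the uniform probability measure on unit vectors. For a sample with label $Y$, put $X:=(2Y-1)((d+1)\ket v\!\bra v-\Id)$. Then $\E X=\Delta$. Let $\widehat\Delta$ be the sample mean of $X$, and output a maximizer of $\Tr(E\widehat\Delta)$ over $\Hyp_r$. By \eqref{eq:risk}, the excess risk is at most $2r\|\widehat\Delta-\Delta\|_\infty$.

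For any state $\kappa$, the $j$th moment of $d\bra v\kappa\ket v$ under $\mathrm dv$ is at most $j!$. By H\"older's inequality, the observed $v$ satisfies $\E(d|\langle u,v\rangle|^2)^j\le(j+1)!$ for each unit vector $u$. So $\bra uX\ket u$ is subexponential with an absolute constant. Bernstein's inequality and a union bound over a $\frac14$-net of at most $9^{2d}$ unit vectors give $\E\|\widehat\Delta-\Delta\|_\infty=O(\sqrt{d/n})$. Rounding $v$ to a sufficiently fine finite net makes the POVM finite and preserves the bound.
\end{proof}

\subsection{Lower bound for entangled rules}

\begin{proposition}\label{prop:lower}
Let $\beta:=\min\{1,\sqrt{dr/m}\}$. Every rule on $m$ samples for $\Hyp_r$ has expected excess risk at least $\beta/100$ on some distribution. If it is $(\epsilon,1/20)$-PAC, then $\epsilon\ge\beta/200$.
\end{proposition}

\begin{proof}
We use Assouad's method. Let $s:=\min\{r,\lfloor d/2\rfloor\}$ and $b:=d-s$, so that $b\ge s$ and $bs\ge dr/6$. Put
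\[
\gamma:=\min\{1,\tfrac14\sqrt{bs/m}\},\qquad g:=\gamma/(1+\gamma^2)\ge\beta/20.
\]
For a uniformly random $Z\in\{\pm1\}^{b\times s}$, take $p_0=p_1=\frac12$, $\sigma=V_+V_+^\dagger$ and $\rho=V_-V_-^\dagger$, where
\[
V_\pm:=\frac1{\sqrt{s(1+\gamma^2)}}\begin{pmatrix}\Id_s\\ \pm\gamma Z/\sqrt b\end{pmatrix}.
\quad\text{Then}\quad
\Delta=\frac{g}{s\sqrt b}\,\mathcal J(Z),\qquad
\mathcal J(Z):=\begin{pmatrix}0&Z^\top\\ Z&0\end{pmatrix}.
\]
For any real $b\times s$ matrix $Y$ and any $0\le E\le\Id$,
\begin{equation}\label{eq:dilation}
|\Tr(E\mathcal J(Y))|\le\|Y\|_1\le\sqrt s\,\|Y\|_2.
\end{equation}
In particular, the excess risk never exceeds $2g$.

The projector onto the positive eigenspace of $\mathcal J(Z)$ lies in $\Hyp_r$ and attains $\Tr(E\mathcal J(Z))=\|Z\|_1$. Since $\|Z\|_2^2=bs$ and $\E\|Z\|_4^4=bs(b+s-1)\le2b^2s$, H\"older's inequality gives
\[
\E\|Z\|_1\ge(bs)^{3/2}/(2b^2s)^{1/2}=s\sqrt{b/2}.
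\]

We next bound what the rule attains. Flipping one entry of $Z$ changes each purification $V_\pm$ to one whose inner product with it is $1-\lambda$, where $\lambda:=2\gamma^2/(bs(1+\gamma^2))\le1$. By monotonicity of fidelity, the two outcome laws $P,P'$ of the rule satisfy $\sum_y\sqrt{P(y)P'(y)}\ge(1-\lambda)^m$. Let $\zeta$ be the conditional mean of this entry, given the outcome and all other entries. The last inequality implies $\E\sqrt{1-\zeta^2}\ge(1-\lambda)^m$, so
\[
\E\zeta^2\le1-(1-\lambda)^{2m}\le2m\lambda\le\tfrac14.
\]
Let $\bar Z$ be the conditional mean of $Z$ given the outcome alone. By Jensen's inequality, $\E\|\bar Z\|_2^2\le bs/4$. By \eqref{eq:dilation}, the output $\widehat E$ satisfies
\[
\E\,\Tr(\widehat E\mathcal J(Z))=\E\,\Tr(\widehat E\mathcal J(\bar Z))\le s\sqrt b/2.
\]
The average excess risk is therefore at least $g(1/\sqrt2-1/2)\ge g/5\ge\beta/100$. For an $(\epsilon,1/20)$-PAC rule it is at most $\epsilon+2g/20$, so $\epsilon\ge g/10\ge\beta/200$.
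\end{proof}

\subsection{Putting everything together}

For (i), Proposition~\ref{prop:upper} and Markov's inequality give $m_1(\epsilon,\delta)=O(dr^2/\epsilon^2)$. Proposition~\ref{prop:lower} gives $\ment(\epsilon,\delta)\ge\ment(5\epsilon,\delta)=\Omega(dr/\epsilon^2)$. Corollary~\ref{cor:law} turns the second bound into $m_1(\epsilon,\delta)=\Omega(dr^2/\epsilon^2)$. Applied at accuracy $\epsilon/5$, it turns the first into $\ment(\epsilon,\delta)=O(dr/\epsilon^2)$.

For (ii), take $C_0:=(200C_1)^2$ and $r:=\lfloor n/(C_0m)\rfloor$. Then $1\le r\le d$ and $dr/m\le1$. The rule of Proposition~\ref{prop:upper} has expected excess risk at most $C_1r\sqrt{d/n}\le\sqrt{dr/m}/200$ on every distribution. By Proposition~\ref{prop:lower}, each rule on $m$ samples is worse on some distribution by at least $\sqrt{dr/m}/200=\Omega(\sqrt{nd}/m)$. This completes the proof.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:laplace} for $k\ge2$}

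\paragraph{The map}
Let $\bar A$ be the average of $A$ over permutations of its $k$ factors. Let $X_j(A)$ be the partial trace of $\bar A$ over the last $j$ factors. Let $w_j$ be the probability that a uniform permutation of $t+k$ positions keeps exactly $j$ of the last $k$ positions among the last $k$. Define
\begin{equation}\label{eq:psi}
\Psi(A):=\sum_{j:\,w_j>0}w_j\,\mathrm{Av}\big(X_j(A)\big),
\end{equation}
where $\mathrm{Av}$ averages over all placements of an operator on $k-j$ of the $t$ factors. For nonzero $A\ge0$, every term is positive semidefinite and the term $j=k$ is $w_k\Tr(A)\Id>0$.

\paragraph{Proof of \eqref{eq:inverse}}
We may assume that $x:=\Tr(\tau^{\otimes k}A)>0$. Let $\psi\in\K:=\C^D\otimes\C^D$ purify $\tau$, and call the two factors of $\K$ the system and the environment. Operators on systems are extended by the identity on environments. Put
\[
q:=\bar A^{1/2}\psi^{\otimes k}/\sqrt x,\qquad p:=\bar A^{1/2}q.
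\]
Both vectors are symmetric, $\|q\|=1$, and $\langle\psi^{\otimes k},p\rangle=\sqrt x$. Let $P_j$ be the partial trace of $\ket p\!\bra p$ over the last $j$ copies of $\K$. Then
\begin{equation}\label{eq:reduced}
P_j\le X_j(A).
\end{equation}
Indeed, tracing $j$ environments out of $\ket q\!\bra q$ gives a state, which is at most $\Id$. Conjugating by $\bar A^{1/2}$ and tracing out the corresponding $j$ systems gives \eqref{eq:reduced}.

Let $\varphi\in\K^{\otimes t}$ be symmetric. Let $\Pi$ be the symmetric projector on $\K^{\otimes(t+k)}$, which is the average of all permutation operators. Since $\varphi$ and $p$ are symmetric, a permutation counted by $w_j$ has the same expectation in $\varphi\otimes p$ as a swap of $k-j$ factors of $\varphi$ with $k-j$ factors of $p$. That expectation is $\bra\varphi\mathrm{Av}(P_j)\ket\varphi$. Since $\psi^{\otimes(t+k)}$ lies in the range of $\Pi$,
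\[
\bra\varphi\Psi(A)\ket\varphi\ \ge\ \bra{\varphi\otimes p}\Pi\ket{\varphi\otimes p}\ \ge\ x\,|\langle\psi^{\otimes t},\varphi\rangle|^2.
\]
Take $\varphi=\Psi(A)^{-1}\psi^{\otimes t}$, which is symmetric because $\Psi(A)$ commutes with permutations. With $y:=\Tr(\tau^{\otimes t}\Psi(A)^{-1})$, the display reads $y\ge xy^2$. This is \eqref{eq:inverse}. Note that \eqref{eq:reduced} was needed only as an inequality of quadratic forms on symmetric vectors.

\paragraph{Proof of \eqref{eq:normalize}}
Let $\xi$ have law $(w_j)$. Any $i$ of the last $k$ positions all stay among the last $k$ with probability at most $(k/(t+k))^i$. With $z:=k^2D/(t+1)$, this gives
\begin{equation}\label{eq:moments}
w_iD^i\le D^i\,\E\binom\xi i\le\frac{z^i}{i!}.
\end{equation}
Now $\Psi(\Id)=\E[D^\xi]\,\Id$, and $\E D^\xi=\sum_i(D-1)^i\,\E\binom\xi i\le e^z$.

\paragraph{The improved bound}
We change only $X_1$. Let $S_{ik}$ swap systems $i$ and $k$, and let $J:=\sum_{i<k}S_{ik}$. Let $N_k$ act on each isotypic component of $(\C^D)^{\otimes k}$, under the symmetric group, as the number of rows of its Young diagram. We use three standard facts.
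\begin{itemize}
\item For $U\subseteq\{1,\dots,k-1\}$, we have $\sum_{i\in U}S_{ik}\ge\Id-N_k$. This sum is conjugate to a Jucys--Murphy element, whose eigenvalues are contents of boxes of the diagram~\cite{OV}.
\item $N_k\le(N_{k-1}+\Id)\otimes\Id$, by the branching rule.
\item $\Tr(\tau^{\otimes k}N_k)\le2\sqrt k$. The number of rows is distributed as the length of the longest strictly decreasing subsequence of an i.i.d.\ word of length $k$ (see~\cite{OW}). Breaking ties at random bounds this by the same statistic of a uniform permutation, whose mean is at most $2\sqrt k$~\cite{VK}.
\end{itemize}
Let $\Lambda:=J+N_k$. It is a linear combination of permutations, so it commutes with $\bar A$. The first fact, applied to the complement of $U$, gives
\begin{equation}\label{eq:jm}
\Id+\sum_{i\in U}S_{ik}\le\Lambda\qquad\text{for every }U.
\end{equation}
In particular $\Lambda\ge\Id$. Redefine $X_1(A)\ge0$ as the partial trace of $\bar A\Lambda/k$ over the last factor.

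We verify \eqref{eq:reduced} for $j=1$ on a symmetric vector $g\in\K^{\otimes(k-1)}$. Let $a$ range over an orthonormal basis of the last system, and put $f_a:=\bar A^{1/2}(g\otimes a)$. With $e$ ranging over unit vectors of the last environment, and $\Pi_k$ the symmetric projector on $\K^{\otimes k}$,
\[
\bra gP_1\ket g=\sum_a\max_e|\langle f_a\otimes e,q\rangle|^2\le\sum_a\max_e\bra{f_a\otimes e}\Pi_k\ket{f_a\otimes e}.
\]
The vector $f_a$ is symmetric in its first $k-1$ factors. We may therefore replace $\Pi_k$ by the average of the identity and the $k-1$ transpositions $(i\,k)$, which gives
\[
\bra{f_a\otimes e}\Pi_k\ket{f_a\otimes e}=\frac1k\bra{f_a}\Big(\Id+\sum_{i<k}S_{ik}\otimes\ket e\!\bra e_i\Big)\ket{f_a}\le\frac1k\bra{f_a}\Lambda\ket{f_a}.
\]
Here $\ket e\!\bra e_i$ acts on the $i$th environment, and the inequality is \eqref{eq:jm} on each joint eigenspace of these commuting projectors. The sum over $a$ of the right side is $\bra gX_1(A)\ket g$. So \eqref{eq:inverse} holds for the modified map \eqref{eq:psi}.

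By the second and third facts,
\[
\Tr\big(\tau^{\otimes(k-1)}X_1(\Id)\big)\le\frac{k-1+D(2\sqrt k+1)}k\le1+\frac{3D}{\sqrt k}.
\]
The assumption $t+1\ge k^{5/2}D$ says that $z\le1/\sqrt k$. Using \eqref{eq:moments},
\[
\Tr\big(\tau^{\otimes t}\Psi(\Id)\big)\le w_0+w_1+\frac{3z}{\sqrt k}+\sum_{j\ge2}\frac{z^j}{j!}\le1+\frac{3z}{\sqrt k}+z^2\le1+\frac{4z}{\sqrt k}.
\]
Jensen's inequality gives $\Tr(\tau^{\otimes t}\ln\Psi(\Id))\le4z/\sqrt k=4k^{3/2}D/(t+1)$, which completes the proof.

\subsection{Proof of Corollary~\ref{cor:law}}

Constants here depend only on $\delta$. Let $n:=m_k(\epsilon,\delta)$ and $M:=\ment(5\epsilon,\delta)$, so that $M\le n$. By Theorem~\ref{thm:main}(ii), some rule on $O(\sqrt{knd}/\epsilon+\epsilon^{-2})$ samples has expected excess risk at most $2\epsilon$. By Markov's inequality, its excess risk is at most $4\epsilon$ with probability at least $1/2$.

Run this rule $\lceil\log_2(2/\delta)\rceil$ times independently. Apply each output to $O(\epsilon^{-2})$ fresh samples, so that with probability at least $1-\delta/2$ all of their risks are estimated to within $\epsilon/2$. Returning the output with the least estimated risk is $(5\epsilon,\delta)$-PAC. Hence
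\[
M\le C'\big(\sqrt{knd}/\epsilon+\epsilon^{-2}\big).
\]
If $M\ge3C'\epsilon^{-2}$, rearranging gives the claim. Otherwise $\epsilon^2M^2\le3C'M\le3C'n$, which also gives the claim.

With the second value of $\eta$, the same argument gives $M\le C'(k^{1/4}\sqrt{nd}/\epsilon+\epsilon^{-2}+k^{5/2}d)$, after enlarging $C'$. When $M\ge3C'k^{5/2}d$, the same two cases prove the improved bound.

\subsection{Proof of Corollary~\ref{cor:entropy}}

Constants here depend only on $\epsilon$ and $\delta$. The upper bound is the selection result of~\cite[Theorem~A.2]{COPW}, applied to a smallest $\epsilon/2$-net of $\Hyp$. To derive it here, let $T$ be the index of a best element of the net under $\tau_\Theta$. Then $u_t(T)\le K(\epsilon/2)$. Proposition~\ref{prop:simulate} and the minimax argument give a rule whose expected excess risk relative to the net is at most $\sqrt{2K(\epsilon/2)/m}$. Markov's inequality finishes this part.

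For the lower bound, put $\alpha:=5\epsilon$ and $M:=\ment(\alpha,\delta)$. By Corollary~\ref{cor:law}, it suffices to show that $K(8\alpha)=O(M\ln^2D)$.

Take an $(\alpha,\delta)$-PAC rule on $M$ samples, and let $\mu$ be the law of its output on $(\Id/D)^{\otimes M}$. Since $\tau^{\otimes M}\le\Id$, the hypotheses with excess risk at most $\alpha$ under $\tau$ have $\mu$-measure at least $(1-\delta)D^{-M}$. The distributions have an $\alpha$-net in trace distance of size $e^{O(D^2)}$. Draw $O(D^{M+2})$ hypotheses independently from $\mu$ and take a union bound over this net. We obtain a list $\mathcal A\subseteq\Hyp$, with $\ln|\mathcal A|=O(M\ln D)$, that contains a hypothesis of excess risk at most $3\alpha$ for every distribution.

Every Hermitian $\Delta$ with $\|\Delta\|_1=1$ is a limit of operators $p_1\sigma-p_0\rho$. By \eqref{eq:risk}, each $E\in\Hyp$ therefore satisfies
\[
\Tr(E\Delta)\le\max_{E'\in\mathcal A}\Tr(E'\Delta)+3\alpha
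\]
for all such $\Delta$. By the separating hyperplane theorem, $E$ is within $3\alpha$ of the convex hull of $\mathcal A$ in operator norm.

By the matrix Hoeffding inequality~\cite{Tropp}, the average of $\ell$ i.i.d.\ hypotheses is farther than $\alpha$ from its mean with probability at most $2d\,e^{-\ell\alpha^2/8}$. So every point of the convex hull is within $\alpha$ of an average of $\ell=O(\ln D)$ elements of $\mathcal A$. Thus $\Hyp$ is covered by $|\mathcal A|^\ell$ balls of radius $4\alpha$. Choosing one hypothesis from each ball that meets $\Hyp$ gives $K(8\alpha)\le\ell\ln|\mathcal A|=O(M\ln^2D)$, which completes the proof.

\end{document}
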